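# Sharp Finite-Sample Transport Stability of Minimum-Norm Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laitinen Imanov, Turhan and Jafarli (2026) showed that the deterministic equivalent of the variance of minimum-norm interpolation is stable under transport of the log-eigenvalues of the covariance. We prove transport stability, with optimal constants, for the expected variance itself under Gaussian design. Let $V$ be this variance at unit noise level and let $\hat v=V/(1+V)$. For every sample size $n\ge2$ and all covariances of rank above $n$, a rank-$k$ update changes $\hat v$ by at most $k/(n-1)$. This bound is sharp for every $k<n$. The functional $\hat v$ is also $\frac{8}{27(n-1)}$-Lipschitz in the Wasserstein distance between log-spectra. Neither inequality has an error term or a condition on the shape of the spectrum. We further prove a threshold-localized bound whose kernel is pointwise optimal and has half the mass of the earlier kernel. The proofs rest on a log-concavity property of an exact integral for $V$.

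## 1 Introduction

Whether the minimum-norm interpolator fits noise harmlessly is decided by the covariance spectrum (Bartlett et al., 2020). Laitinen Imanov, Turhan and Jafarli (2026), cited below as LTJ, studied how the answer responds to a change of that spectrum. Their main theorem bounds the change of a variance functional $v$ by $\Psi/n$, where $\Psi$ is a transport cost localized at the interpolation threshold. It implies that a rank-$k$ update moves $v$ by at most $3k/n$.

The functional $v$ comes from a deterministic approximation of the risk. Passing to the estimator therefore adds two approximation errors. Already for isotropic Gaussian data these can be of order $1/n$. That is as large as the effect of a rank-one update, and larger than the effect of any sufficiently small perturbation. So a better approximation theorem cannot settle the following question:

> *Does the variance of the interpolator itself obey exact transport inequalities, and with which constants?*

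**Contributions.** We answer this question for Gaussian designs.

1. **Log-concavity (Section 3).** The expected variance is the integral of a profile $\mathcal T(z)$ that is log-concave in $\log z$. This allows an exact comparison of any spectrum with a flat one.
2. **First variation (Theorem 1).** We compute the gradient of the true variance in the log-eigenvalues and bound it sharply.
3. **Global stability (Theorem 2).** We prove rank, Wasserstein and localized inequalities for the true variance. For the deterministic equivalent, we also improve the kernel of LTJ and replace $3k/n$ by $k/n$.
4. **Necessity (Theorem 3).** The two constants and the kernel are optimal. A localized bound without an additive term needs a hypothesis, and ours has the best threshold.

## 2 Setting and background

Let $n\ge2$, and let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows. The positive eigenvalues of $\Sigma$ are $\lambda_1,\dots,\lambda_p$, with $p>n$, and $t_i=\log\lambda_i$. Under independent centred noise of variance $\sigma^2$, the variance term in the expected excess risk of $X^+y$ is $\sigma^2V$. We study

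$$V=\mathbb E\operatorname{tr}\big((X^+)^\top\Sigma X^+\big),\qquad \hat v=\frac V{1+V},$$

with $\hat v=1$ if $V=\infty$. It is convenient to put

$$J=\frac{1+V}{n-1},\qquad D=\frac1J=(n-1)(1-\hat v).$$

**The deterministic equivalent.** Let $\mathsf s(t)=1/(1+e^{-t})$. The threshold $u$ solves $\sum_i\mathsf s(t_i-u)=n$. Set

$$v=\frac1n\sum_i\mathsf s(t_i-u)^2,\qquad d=n(1-v)=\sum_i\mathsf s'(t_i-u).$$

**Transport costs.** Let $N(t)=\#\{i:t_i>t\}$. For a second covariance $\Sigma'$, with counting function $N'$, and a shift $c\in\mathbb R$, put $E_c(t)=N'(t+c)-N(t)$. If $p=p'$, the translation-reduced Wasserstein distance is $\overline W_1=\inf_c\int|E_c|$. Theorem 2(i) of LTJ states that

$$n|v'-v|\le\Psi_c:=\int|E_c(t)|\,\psi(t-u)\,dt,\qquad\psi=2\mathsf s'(1+\mathsf s).\tag{1}$$

## 3 The exact log-spectral picture

In Sections 3 and 4 we assume $p\ge n+2$, which is equivalent to $V<\infty$. Let $e_n$ be the $n$-th elementary symmetric polynomial of the $\lambda_i$. Let $T$ be a random $n$-element subset of $\{1,\dots,p\}$ with law $\prod_{i\in T}\lambda_i/e_n$, and let $\pi_i=\Pr(i\in T)$. For $x>0$ define

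$$s_i(x)=\frac{\lambda_ix}{1+\lambda_ix},\quad F=\sum_is_i,\quad \chi(x)=\prod_i(1+\lambda_ix),\quad q(x)=\frac{e_nx^n}{\chi(x)},$$

$$h=\sum_i\pi_i(1-s_i),\qquad h^*=\sum_i(1-\pi_i)s_i .$$

Since $s_i(x)=\mathsf s(t_i+\log x)$, the deterministic equivalent evaluates the $s_i$ at the single point $x=e^{-u}$. The true variance averages over two points, with respect to the symmetric measure

$$d\omega=\frac{|x-y|}{8(xy)^{3/2}}\sqrt{q(x)q(y)}\,dx\,dy\quad\text{on }(0,\infty)^2 .$$

We write $\bar f=\frac12(f(x)+f(y))$, $\ \delta f=f(x)-f(y)$ and $z=\frac{x+y}{2\sqrt{xy}}\ge1$.

**Proposition 1 (Exact representation).**

1. $J=\int\bar h\,d\omega=\int\overline{h^*}\,d\omega$.
2. With $A_T=\sum_{i\ne j\in T}(1-s_i(x))(1-s_j(y))$, we have $\int\mathbb E A_T\,d\omega=1$.
3. (Duality) $J$ is unchanged when every $\lambda_i$ is replaced by $1/\lambda_i$ and $n$ by $p-n$.

The sharp constants come from the next statement.

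**Proposition 2 (Log-concavity).** Under both $\bar h\,d\omega$ and $\overline{h^*}\,d\omega$, the variable $z$ has the same density $\mathcal T$ on $[1,\infty)$. It satisfies $\mathcal T(1)=1$, and $\log\mathcal T$ is concave in $\log z$. Consequently

$$\int_1^\infty\frac{\mathcal T(z)}z\,dz\ge\frac J{1+J},\qquad\int_1^\infty\mathcal T(z)\log z\,dz\le J^2.\tag{2}$$

Equality holds in (2) when $\mathcal T$ is a power of $z$. This happens in the limit of a flat spectrum with $p\to\infty$, where $\mathcal T(z)=z^{-n}$.

## 4 First variation: the gradient of the true variance

Suppose $\Sigma=\operatorname{diag}(\lambda)$. An update $\Sigma+bb^\top$ multiplies $\chi$ by $1+\sum_j(b_j^2/\lambda_j)s_j$. Its effect on the variance can be computed exactly.

**Proposition 3 (Rank-one identity).** Let $\lambda'\in(0,\infty)^p$ satisfy $\prod_i(1+\lambda_i'x)=g(x)\chi(x)$, where $g=1+\sum_j\gamma_js_j$ with real $\gamma_j$. Then

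$$J'=\int\frac{g(x)h(x)+2\sum_j\gamma_j\pi_j\,\bar s_j(1-\bar s_j)}{\sqrt{g(x)g(y)}}\,d\omega .\tag{3}$$

**Theorem 1 (Transport gradient).** For every $j$:

**(a)** $\displaystyle\frac{\partial J}{\partial t_j}=\frac14\sum_i(\pi_j-\pi_i)\int\delta s_i\,\delta s_j\,d\omega$.

**(b)** $|\partial D/\partial t_j|\le 8/27$.

**(c)** There are points $x_j,\tilde x_j$, at both of which $|F-n|\le3$, such that

$$|\partial D/\partial t_j|\le2\max\{s_j(x_j),1-s_j(x_j)\}\;s_j(\tilde x_j)(1-s_j(\tilde x_j)).$$

**Reading the theorem.** The integrals in (a) are positive. Raising an eigenvalue therefore increases the variance exactly when its inclusion probability exceeds a weighted mean of the others. Part (c) bounds the size of this effect by a logistic kernel. The thresholds in that kernel are those of sample sizes between $n-3$ and $n+3$.

## 5 Global stability at every sample size

Define

$$\psi_\star=2\mathsf s'\max\{\mathsf s,1-\mathsf s\},\qquad\Psi_c^\star=\int|E_c(t)|\,\psi_\star(t-u)\,dt,\qquad\Lambda_c=\int|E_c(t)|\,\mathsf s'(t-u)\,dt .$$

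We have $\mathsf s'\le\psi_\star<\psi$. The kernel $\psi_\star$ has mass $3/2$ and maximum $8/27$, against $3$ and $4/(3\sqrt3)$ for $\psi$. The quantities $u$ and $d$ always refer to $\Sigma$.

**Theorem 2 (Finite-sample transport stability).** Let $n\ge2$, let $\Sigma,\Sigma'$ have ranks larger than $n$, and put $\Delta=(n-1)\,|\hat v(\Sigma')-\hat v(\Sigma)|$. For every $c\in\mathbb R$:

**(i)** $\Delta\le\max E_c-\min E_c$.

**(ii)** If $p=p'$, then $\Delta\le\frac8{27}\overline W_1$.

**(iii)** $\Delta\le\Psi_c^\star+6$. If $d>3+2\Lambda_c$, then also

$$\Delta\le\Big(1-\frac{3+2\Lambda_c}{d}\Big)^{-2}\Psi_c^\star .\tag{4}$$

In particular, if $d\ge100$, then $\Delta\le(1+7/\sqrt d)\,\Psi_c^\star$ for every $\Sigma'$.

Part (i) follows by applying the arithmetic–geometric mean inequality in (3) and then the first bound in (2). Part (ii) uses the second bound in (2). Each argument controls one sign of the change, and duality supplies the other.

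**Corollary 1 (Rank-$k$ updates).** If $\Sigma'-\Sigma$ has rank at most $k$, then

$$\Big|\frac1{1+V(\Sigma')}-\frac1{1+V(\Sigma)}\Big|\le\frac k{n-1}.$$

Indeed, if $\Sigma'-\Sigma$ has $k_+$ positive and $k_-$ negative eigenvalues, Weyl's inequalities give $-k_-\le E_0\le k_+$.

The kernel $\psi_\star$ also improves (1) itself.

**Proposition 4 (The deterministic equivalent).** For every $c$, we have $n|v'-v|\le\min\{\Psi_c^\star,\ \max|E_c|\}$.

**Proposition 5 (Ridge regression and infinite dimensions).**

**(a)** For the estimator $(X^\top X+n\eta I)^{-1}X^\top y$ with $\eta>0$, Theorem 2 holds for all ranks, with $c=0$ and with $\int|E_0|$ in place of $\overline W_1$. Here $u$ solves $\sum_i\mathsf s(t_i-u)+n\eta e^{-u}=n$, and $d=n-\sum_i\mathsf s(t_i-u)^2$.

**(b)** Theorem 2 holds for trace-class covariances of infinite rank, with suprema and infima in (i).

## 6 The constants are necessary

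**Theorem 3 (Lower bounds).**

**(a) Rank.** For all $1\le k<n$, the supremum of $\Delta$ over updates of rank $k$ equals $k$.

**(b) Kernel.** Let $I$ be a bounded interval in $[0,\infty)$ or in $(-\infty,0]$. There is a sequence $(n,\Sigma,\Sigma')$ with $p=p'$ and $d\to\infty$ such that $|E_0(u+\cdot)|$ is the indicator of an interval tending to $I$, and $\Delta\to\int_I\psi_\star$. Hence no continuous kernel that is somewhere smaller than $\psi_\star$ can be used in (4), and $8/27$ cannot be lowered in (ii).

**(c) Threshold.** For $\Sigma=I_{n+3}$ and $\Sigma'=\Sigma\oplus(\varepsilon)$, we have $d=3n/(n+3)$ and $\Delta/\Psi_0\to\infty$ as $\varepsilon\to0$.

By (c), inequality (1) is false in general for the true variance, even after multiplication by a constant. Moreover, the number $3$ in the hypothesis of (4) cannot be lowered.

## 7 Related work

**Stability of benign overfitting.** The transport geometry, the localized costs and the constant $8/27$ for the deterministic equivalent are due to LTJ. Proposition 4 refines their argument, and the examples in Theorem 3(a,b) adapt theirs. Liu and Xia (2026) show that asymptotic effective-rank conditions survive the fusion of two input blocks.

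**Deterministic equivalents.** Hastie et al. (2022), Cheng and Montanari (2024), Misiakiewicz and Saeed (2024) and Cheng (2026) prove non-asymptotic approximations of the risk. They cover non-Gaussian designs and the bias. Their errors depend on the spectrum and do not vanish as $\Sigma'\to\Sigma$.

**Exact formulas.** Dereziński, Liang and Mahoney (2020) compute the mean squared error exactly for a determinantal surrogate design. Twofold integrals for ratios of real correlated Wishart determinants appear in Recher, Kieburg and Guhr (2010), and Proposition 1 is a computation of that kind. The Bernoulli sums used below also govern complex MMSE receivers (Gao, Smith and Clark, 1998).

**Tools.** The law of $T$ is rejective sampling (Hájek, 1964), and our bound on $F(x_j)$ is a form of the mean–mode inequality of Darroch (1964). Lemma 1 is an integration by parts in the style of Aomoto (1987). Comparing a log-concave function with an exponential by a single crossing is standard in reliability theory (Barlow and Proschan, 1975). Viewing a ridge penalty as many weak features follows Kobak, Lomond and Sanchez (2020).

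## 8 Discussion and limitations

For Gaussian data, transport stability is a property of the estimator at every sample size. It persists at the interpolation peak, where $V$ is infinite and its deterministic equivalent is finite.

**Limitations.** (1) The proofs use Gaussianity. (2) We treat the expected variance, and do not improve the bias bounds of LTJ. (3) The additive constant $6$ and the correction $7/\sqrt d$ in Theorem 2(iii) are not optimized.

## A Proofs

We assume $p\ge n+2$ in A.1–A.6. Write $\dot f(x)=x\,\frac{df}{dx}$ and $C=\frac{x+y}{x-y}$. We freely symmetrize integrands in $x$ and $y$.

### A.1 Elementary facts

We have $\dot s_j=s_j(1-s_j)$, $\ h^*-h=F-n$ and $\dot q=(n-F)q$. Direct computation gives

$$C\,\delta s_j=s_j(x)(1-s_j(y))+s_j(y)(1-s_j(x)),\qquad\overline{\dot s_j}+\tfrac12C\,\delta s_j=2\bar s_j(1-\bar s_j).\tag{5}$$

Let $\xi_i$ be independent Bernoulli variables with means $s_i(x)$, and let $\xi=\sum_i\xi_i$. Then $q=\Pr(\xi=n)$. Given $\xi=n$, the set $\{i:\xi_i=1\}$ has the law of $T$. Put $P(x)=\Pr(\xi<n)$. Since $s_j\Pr(\xi-\xi_j=n-1)=q\pi_j$,

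$$\dot P=-\sum_j\dot s_j\Pr(\xi-\xi_j=n-1)=-qh,\qquad\dot P+\dot q=-qh^* .\tag{6}$$

**Lemma 1.** If $f(x,y)$ is smooth and both $f$ and $x\partial_xf$ are bounded, then

$$\int\big[2x\partial_xf+(n-F(x)+C)f\big]\,d\omega=0 .$$

In particular,

$$\int(F(x)-n)\,d\omega=0,\qquad\frac14\int\delta F\,\delta s_j\,d\omega=2\int\bar s_j(1-\bar s_j)\,d\omega.\tag{7}$$

*Proof.* In the variables $(\log x,\log y)$, the density of $\omega$ is $\frac18|x-y|(xy)^{-1/2}\sqrt{q(x)q(y)}$. It is locally Lipschitz, and its logarithmic derivative in $\log x$ is $\frac12(C+n-F(x))$. Since $q(x)=O(\min\{x^2,x^{-2}\})$, the density and its derivative decay exponentially in these variables. Integrate by parts. For (7), take $f=1$ and $f=\delta s_j$, and use (5). ∎

**Lemma 2.** Fix $j$. For every $i$, including $i=j$, let $\epsilon_i=\pi_i\pi_j-\Pr(i,j\in T)$ and

$$r_i=\Pr(i\in T,\,j\notin T)=\pi_i(1-\pi_j)+\epsilon_i,\qquad r_i^*=\Pr(j\in T,\,i\notin T)=\pi_j(1-\pi_i)+\epsilon_i .$$

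Then $\lambda_jr_i=\lambda_ir_i^*$ and $\sum_i\epsilon_i=0$. Also $\epsilon_j=-\pi_j(1-\pi_j)$, and $\epsilon_i\ge0$ for $i\ne j$. The function $H=\sum_ir_i(1-s_i)$ satisfies

$$(1+\lambda_jx)H(x)=(1-\pi_j)h(x)+\pi_jh^*(x).\tag{8}$$

*Proof.* Exchanging $i$ and $j$ in $T$ gives the first identity, and $|T|=n$ gives the second. For $i\neq j$, the number $\epsilon_i$ is a positive multiple of $e_{n-1}^2-e_ne_{n-2}$, evaluated at the other $p-2$ eigenvalues. This is nonnegative by Newton's inequalities. Finally $\lambda_jxH=\sum_ir_i^*s_i$. Adding $H$ and using $\sum_i\epsilon_i=0$ gives (8). ∎

### A.2 Proof of Proposition 1

Write $K=XX^\top=\sum_i\lambda_i\zeta_i\zeta_i^\top$, with independent $\zeta_i\sim\mathcal N(0,I_n)$. Then

$$V=\mathbb E\sum_i\lambda_i^2\|K^{-1}\zeta_i\|^2.\tag{9}$$

*A ratio of determinants.* Let $K_i=K-\lambda_i\zeta_i\zeta_i^\top$. Differentiate $\det(K_i+\tau I)=\det(K+\tau I)\,(1-\lambda_i\zeta_i^\top(K+\tau I)^{-1}\zeta_i)$ at $\tau=0$. This gives

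$$\frac{\operatorname{tr}\operatorname{adj}K_i}{\det K}=(1-\lambda_i\zeta_i^\top K^{-1}\zeta_i)\operatorname{tr}K^{-1}+\lambda_i\|K^{-1}\zeta_i\|^2=\operatorname{div}_{\zeta_i}(K^{-1}\zeta_i)+2\lambda_i\|K^{-1}\zeta_i\|^2 .$$

Condition on $K_i$, which is almost surely invertible. Gaussian integration by parts replaces the divergence by $\zeta_i^\top K^{-1}\zeta_i$. Multiplying by $\lambda_i$ and summing, we get

$$n+2V=\mathbb E\,\frac{\sum_i\lambda_i\operatorname{tr}\operatorname{adj}K_i}{\det K}.\tag{10}$$

*The denominator.* We use

$$\frac1{\det K}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}e^{-\operatorname{tr}(\Phi^\top K\Phi)/2}\,d\Phi .$$

For a standard Gaussian $\Phi$, the unordered eigenvalues $x,y$ of $\Phi^\top\Phi$ have density $|x-y|(xy)^{(n-3)/2}e^{-(x+y)/2}/(8(n-2)!)$ (Muirhead, 1982, §3.2). Under $(2\pi)^{-n}d\Phi$ they have this density without the exponential.

For fixed $\Phi$, the weight $e^{-\operatorname{tr}(\Phi^\top K\Phi)/2}$ has mean $(\chi(x)\chi(y))^{-1/2}$. Let $\tilde{\mathbb E}$ denote expectation under the normalized weight. In a suitable orthonormal basis, the $\zeta_i$ are then independent centred Gaussians with covariances $\operatorname{diag}(a_i,b_i,1,\dots,1)$, where $a_i=1-s_i(x)$ and $b_i=1-s_i(y)$. For $f\ge0$ invariant under a common orthogonal transformation of the $\zeta_i$, Tonelli's theorem gives

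$$\mathbb E\frac f{\det K}=\frac1{(n-2)!\,e_n}\int\tilde{\mathbb E}f\,d\omega.\tag{11}$$

*The numerators.* The expected squared determinant of a matrix with independent centred entries is the permanent of their variances. Write $\lambda_R=\prod_{i\in R}\lambda_i$ and $A_R=\sum_{i\ne j\in R}a_ib_j$. By Cauchy–Binet,

$$\tilde{\mathbb E}\det K=(n-2)!\sum_{|R|=n}\lambda_RA_R .$$

With (11), this proves part 2. Apply the same computation to the $n$ principal minors of $K_i$ of order $n-1$. Deleting the first row, the second row, or one of the other rows gives, respectively, the three terms in

$$\tilde{\mathbb E}\operatorname{tr}\operatorname{adj}K_i=(n-2)!\sum_{|R|=n-1,\ i\notin R}\lambda_R\Big[\sum_{j\in R}b_j+\sum_{j\in R}a_j+A_R\Big].$$

Multiply by $\lambda_i$, sum over $i$, and group the terms by $R\cup\{i\}$. In an $n$-element set, each index is counted $n-1$ times and each ordered pair $n-2$ times. By (10), (11) and part 2,

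$$n+2V=2(n-1)\int\bar h\,d\omega+(n-2).$$

Thus $J=\int\bar h\,d\omega$, and (7) gives the formula with $h^*$.

*Duality.* Substitute $(\lambda,n,x,y,T)\mapsto(1/\lambda,\,p-n,\,1/x,\,1/y,\,T^c)$. This replaces $s_i$ by $1-s_i$ and $\pi_i$ by $1-\pi_i$. It preserves $q$ and $\omega$, and exchanges $h$ with $h^*$. ∎

### A.3 Proof of Proposition 2

Put $x=e^{w+\theta}$ and $y=e^{w-\theta}$, so that $z=\cosh\theta$. On symmetric integrands, $d\omega=\sqrt{q(x)q(y)}\,dw\,dz$. With $Y=\log z$, the functions

$$\phi_i(w,Y)=\tfrac12\log\big(1+2\lambda_ie^{w+Y}+\lambda_i^2e^{2w}\big)=\tfrac12\log\big[(1+\lambda_ix)(1+\lambda_iy)\big]$$

are jointly convex, and $\partial_w\phi_i=\bar s_i$. Hence

$$\alpha=\sum_i(1-\pi_i)\phi_i,\qquad\beta=\sum_i\pi_i\phi_i-nw$$

are convex and satisfy

$$\sqrt{q(x)q(y)}=e_ne^{-\alpha-\beta},\qquad\partial_w\alpha=\overline{h^*}>0,\qquad\partial_w\beta=-\bar h<0 .$$

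Since $\int\partial_we^{-\alpha-\beta}\,dw=0$, the two densities of $z$ coincide. Both equal

$$\mathcal T(z)=e_n\int e^{-\alpha-\beta}\,\partial_w\alpha\,dw .$$

By (6), $\mathcal T(1)=\int qh\,dx/x=P(0)-P(\infty)=1$.

For fixed $Y$, the map $w\mapsto\alpha(w,Y)$ is an increasing bijection onto $(0,\infty)$. Take it as the integration variable. Because $\beta$ decreases in $w$,

$$\mathcal T(e^Y)=e_n\int_0^\infty e^{-a-\tilde\beta(a,Y)}\,da,\qquad\tilde\beta(a,Y)=\min\{\beta(w,Y):\alpha(w,Y)\le a\}.$$

The function $\tilde\beta$ is jointly convex, being a partial minimum of a convex function over a convex set. Marginals of log-concave functions are log-concave (Prékopa, 1973). Therefore $\mathcal T(e^Y)$ is log-concave.

Let $M=1+1/J$, so that $\int_1^\infty z^{-M}dz=J=\int_1^\infty\mathcal T\,dz$. The function $\log(z^M\mathcal T(z))$ is concave in $\log z$ and vanishes at $z=1$. As the two integrals agree, there is a finite $z_0$ with $\mathcal T\ge z^{-M}$ on $[1,z_0]$ and $\mathcal T\le z^{-M}$ beyond it. For increasing $\varphi$,

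$$\int\varphi\,(\mathcal T-z^{-M})\,dz=\int(\varphi-\varphi(z_0))(\mathcal T-z^{-M})\,dz\le0 .$$

The choices $\varphi=-1/z$ and $\varphi=\log z$ give (2). ∎

### A.4 Proof of Proposition 3

Primes refer to $\lambda'$. Let $\tilde g=1+\sum_j\gamma_j\pi_js_j$. Keep the terms of degree at most $n$ in the polynomial $g\chi$, and divide by $\chi$. The result is

$$g\,(P'+q')=P+q+\sum_j\gamma_js_j\Pr(\xi-\xi_j\le n-1)=gP+q\tilde g,$$

because $\Pr(\xi-\xi_j\le n-1)=P+q\pi_j$. Divide by $g$ and differentiate, using (6):

$$\frac{q'}q\,h^{*\prime}=h-\frac{(n-F)\tilde g+\dot{\tilde g}-\tilde g\dot g/g}{g}.$$

The ratio $q'/q$ is a constant multiple of $1/g$, so $d\omega'=\frac{q'(x)}{q(x)}\sqrt{g(x)/g(y)}\,d\omega$. Proposition 1 now gives

$$J'=\int\frac{\big[gh-(n-F)\tilde g-\dot{\tilde g}+\tilde g\dot g/g\big](x)}{\sqrt{g(x)g(y)}}\,d\omega .$$

The function $g$ is bounded above and away from zero. Add Lemma 1 with $f=\tilde g(x)/\sqrt{g(x)g(y)}$. The numerator becomes $g(x)h(x)+\dot{\tilde g}(x)+C\tilde g(x)$. Symmetrizing its last two terms and using (5) proves (3). ∎

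### A.5 Location and mass of $\omega$

Let $\Omega=\int d\omega$ and $\langle f\rangle=\Omega^{-1}\int f\,d\omega$. Put $m_j=\langle s_j(x)\rangle$, so that $\sum_jm_j=n$ by (7). Define $x_j,\tilde x_j$ by $s_j(x_j)=\pi_j$ and $s_j(\tilde x_j)=m_j$.

**Lemma 3.** We have $|F(x_j)-n|\le1$ and $|F(\tilde x_j)-n|\le3$. If $\lambda_j\ge\lambda_i$, then $x_j\ge x_i$ and $\tilde x_j\le\tilde x_i$.

*Proof.* Compare (8) with $H=(1-\pi_j)h+\sum_i\epsilon_i(1-s_i)$ at $x=x_j$. This gives

$$\pi_j(1-\pi_j)(F(x_j)-n)=\sum_i\epsilon_i(1-s_i(x_j)).$$

By Lemma 2, the right side is at most $\pi_j(1-\pi_j)$ in absolute value. Also, $x_j-x_i$ has the sign of

$$\lambda_i\pi_j(1-\pi_i)-\lambda_j\pi_i(1-\pi_j)=(\lambda_j-\lambda_i)\epsilon_i .$$

Next, Lemma 1 with $f=s_j(x)$ and (5) give

$$\langle(F(x)-n)s_j(x)\rangle=\langle2\dot s_j(x)+\tfrac12C\,\delta s_j\rangle\le3m_j .$$

As a function of $s=s_j(x)$, each product $s_js_i=\lambda_is^2/(\lambda_j(1-s)+\lambda_is)$ is convex. By Jensen's inequality, $F(\tilde x_j)-n\le3$. Duality gives $n-F(\tilde x_j)\le3$.

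Finally, $\tilde x_j=\langle x/(1+\lambda_jx)\rangle/\langle1/(1+\lambda_jx)\rangle$ is a weighted mean of $x$. Passing from $i$ to $j$ multiplies the weight by the nonincreasing function $(1+\lambda_ix)/(1+\lambda_jx)$, which cannot raise the mean. ∎

**Lemma 4.** We have $\Omega\le J^2$ and $|D-d|\le3$.

*Proof.* Write $d\omega=|x-y|\,\rho(dx)\rho(dy)$, where $\rho$ has finite mass and first moment. Let $Q(f)=\int f(x)f(y)\,d\omega$. If $f$ is bounded and $\int f\,d\rho=0$, then

$$Q(f)=-2\int_0^\infty\Big(\int_0^tf\,d\rho\Big)^2dt\le0 .$$

So the quadratic $a\mapsto Q(h-a)=Q(h)-2aJ+a^2\Omega$ takes a nonpositive value, and $\Omega\,Q(h)\le J^2$. Lemma 2 gives $\mathbb EA_T\le h(x)h(y)$. Hence $Q(h)\ge1$ by Proposition 1, and $\Omega\le J^2$.

Let $B=\langle\bar h\rangle=J/\Omega$. We have just shown that $D\le B$. For a lower bound, put $h_T=\sum_{j\in T}(1-s_j)$. Since all $\delta s_j$ have the same sign,

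$$A_T=\bar h_T^2-\tfrac14(\delta h_T)^2-\sum_{j\in T}(1-s_j(x))(1-s_j(y))\ \ge\ \bar h_T^2-\sum_{j\in T}\Big[\tfrac14\delta F\,\delta s_j+(1-\bar s_j)^2\Big].$$

By (7), the average of the bracket is $\langle1-\bar s_j^2\rangle\le2\langle1-\bar s_j\rangle$. Average over $T$ and apply Jensen's inequality to get $1/\Omega\ge B^2-2B$. As $D=1/(\Omega B)$, we conclude that

$$B-2\le D\le B.$$

Now put $\sigma_j=s_j(e^{-u})$. Since $B=n-\sum_j\pi_jm_j$ and $d=n-\sum_j\sigma_j^2$,

$$B-d=\sum_j\pi_j(\sigma_j-m_j)-\sum_j\sigma_j(\pi_j-\sigma_j).$$

Each of the sequences $\sigma_j-m_j$ and $\pi_j-\sigma_j$ sums to zero. By Lemma 3, each passes from nonpositive to nonnegative values as $\lambda_j$ increases. The weights $\pi_j$ and $\sigma_j$ increase with $\lambda_j$, so both sums are nonnegative.

Let $x_-=\min\{e^{-u},\min_j\tilde x_j\}$. The first sum is at most $\sum_j(\sigma_j-m_j)_+\le n-F(x_-)\le3$. In the same way, the second sum is at most $1$. Thus $-1\le B-d\le3$, and $|D-d|\le3$ follows. ∎

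### A.6 Proof of Theorem 1

*(a)* Replacing $t_j$ by $t_j+\tau$ corresponds to $g=1+(e^\tau-1)s_j$. Differentiate (3) at $\tau=0$ and use (7):

$$\partial_{t_j}J=\int\big[\tfrac12h(x)\,\delta s_j+2\pi_j\bar s_j(1-\bar s_j)\big]d\omega=\tfrac14\int(\delta h+\pi_j\,\delta F)\,\delta s_j\,d\omega .$$

This is (a). The expression is continuous in $t$ by dominated convergence.

*(b)* We have $\pi_i-\pi_j=r_i-r_i^*\le r_i$ and $\delta s_i\,\delta s_j\ge0$. So (a) gives

$$-\partial_{t_j}J\le\tfrac14\int\delta s_j\,(H(y)-H(x))\,d\omega .$$

Let $G(x)=(1+\lambda_jx)H(x)$. The integrand is symmetric, so take $x>y$. Since $xH(x)$ is increasing, $H(y)/H(x)\le x/y$. The quotient $(H(y)-H(x))/(2\bar G)$ increases with $H(y)/H(x)$, whence

$$\frac{H(y)-H(x)}{2\bar G}\le\frac{x-y}{x+y+2\lambda_jxy}.$$

Put $\varrho=\lambda_j\sqrt{xy}$. Using $\delta s_j=\lambda_j(x-y)/(1+2\varrho z+\varrho^2)$, we obtain

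$$\tfrac14\delta s_j\,(H(y)-H(x))\le\bar G\,\frac{z^2-1}{R},$$

where

$$R=\frac{(1+2\varrho z+\varrho^2)(z+\varrho)}{\varrho}=2z^2+\Big(\frac1\varrho+3\varrho\Big)z+1+\varrho^2 .$$

We claim that $R\ge\frac98(z^2+4z+1)$ for $z\ge1$. At $z=1$ this is $(1+\varrho)^3/\varrho\ge27/4$. The $z$-derivative of the difference is at least $\frac74+2\sqrt3-\frac92>0$, which proves the claim.

Furthermore, $3(z^2-1)/(z^2+4z+1)\le\log z$. Indeed, the two sides agree at $z=1$, and the right side minus the left has derivative $(z-1)^4/(z(z^2+4z+1)^2)$. Together these bounds give $(z^2-1)/R\le\frac8{27}\log z$.

By (8), $G$ is a convex combination of $h$ and $h^*$. Proposition 2 therefore yields

$$-\partial_{t_j}J\le\frac8{27}\int_1^\infty\mathcal T(z)\log z\,dz\le\frac8{27}J^2 .$$

Thus $\partial_{t_j}D\le8/27$. Duality sends $t_j$ to $-t_j$ and gives the opposite bound.

*(c)* Use $|\pi_j-\pi_i|\le\max\{\pi_j,1-\pi_j\}$ in (a), and then (7) and Jensen's inequality:

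$$|\partial_{t_j}J|\le2\max\{\pi_j,1-\pi_j\}\,\Omega\,m_j(1-m_j).$$

Divide by $J^2$ and apply Lemmas 3 and 4. ∎

### A.7 Proof of Proposition 4

Rescale $\Sigma'$ so that $c=0$. For $f\in\{\mathsf s,\mathsf s^2,\mathsf s'\}$, Fubini's theorem gives

$$\sum_if(t_i'-u)-\sum_if(t_i-u)=\int E_0(t)f'(t-u)\,dt.\tag{12}$$

Let $F_r(w)=\sum_i\mathsf s(t_i'-w)^r$ for $r=1,2$. The ratio of the derivatives of $F_2$ and $F_1$ lies in $[0,2]$. By Cauchy's mean value theorem, there is $a\in[0,1]$ with $F_2(u')-F_2(u)=2a\,(n-F_1(u))$. Applying (12) to $\mathsf s$ and $\mathsf s^2$ gives

$$n(v'-v)=2\int E_0(t)\,\big(\mathsf s(t-u)-a\big)\,\mathsf s'(t-u)\,dt .$$

Now $2|\mathsf s-a|\mathsf s'\le\psi_\star$, and $\int2|\mathsf s-a|\mathsf s'=a^2+(1-a)^2\le1$. ∎

### A.8 Proof of Theorem 2

*Reduction.* As $V$ is scale invariant, take $c=0$. The sum in (9) lies between $\lambda_{\min}\operatorname{tr}K^{-1}$ and $\lambda_{\max}\operatorname{tr}K^{-1}$. The inverse Wishart formula

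$$\mathbb E\operatorname{tr}\Big(\sum_{i\le p}\zeta_i\zeta_i^\top\Big)^{-1}=\frac n{p-n-1}\tag{13}$$

shows that $V=\infty$ exactly when $p=n+1$.

Append eigenvalues equal to $\varepsilon$ to both spectra until they have a common size of at least $n+2$. As $\varepsilon\to0$, each $\hat v$ converges to its original value. This follows from dominated convergence if the original $V$ is finite, and from Fatou's lemma otherwise. The function $E_0$ is only cut off below $\log\varepsilon$, and $u,d,\Lambda_0,\Psi_0^\star$ converge. So we may assume $p=p'\ge n+2$. Note that $\Delta=|D'-D|$.

*(i)* Suppose first that $0\le E_0\le1$. In decreasing order this means $\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\dots\ge\lambda_p'\ge\lambda_p$. Every such $\lambda'$ is the spectrum of $\operatorname{diag}(\lambda)+bb^\top$ for some real $b$ (Horn and Johnson, 2012, §4.3). Thus (3) holds with all $\gamma_j\ge0$.

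Drop the second term of (3), symmetrize, and apply the arithmetic–geometric mean inequality:

$$J'\ge\int h(x)\sqrt{\frac{g(x)}{g(y)}}\,d\omega\ge\int\sqrt{h(x)h(y)}\,d\omega .$$

The function $h(x)$ decreases and $xh(x)$ increases, so $|\log(h(x)/h(y))|\le|\log(x/y)|$. Hence $\bar h\le z\sqrt{h(x)h(y)}$. By (2),

$$J'\ge\int\frac{\bar h}z\,d\omega\ge\frac J{1+J}.$$

This says $D'\le D+1$. Inverting the eigenvalues reverses the interlacing, so duality gives $D\le D'+1$.

In general, consider $\max\{N,\min\{N',N+r\}\}$ for $r=0,\dots,\max E_0$. These are counting functions of $p$-point spectra. They lead from $N$ to $\max\{N,N'\}$ in $\max E_0$ steps of the kind just treated. Likewise, $-\min E_0$ steps lead from $N'$ to $\max\{N,N'\}$. Summing over the steps proves (i).

*(ii)* Sort both spectra and put $t_i(\tau)=(1-\tau)t_i+\tau t_i'$. For every $t$, the number of indices whose path crosses $t$ is $|E_0(t)|$. Theorem 1(b) gives

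$$\Delta\le\tfrac8{27}\sum_i|t_i'-t_i|=\tfrac8{27}\int|E_0| .$$

Take the infimum over shifts.

*(iii)* Lemma 4 and Proposition 4 give $\Delta\le|d'-d|+6\le\Psi_0^\star+6$.

For (4), use the same path. Its counting functions satisfy $|N_\tau-N|\le|E_0|$. The logarithms of $\mathsf s$, $1-\mathsf s$ and $\mathsf s'$ are $1$-Lipschitz. By (12),

$$\Big|\sum_i\mathsf s(t_i(\tau)-u)-n\Big|\le\Lambda_0,\qquad\sum_i\mathsf s'(t_i(\tau)-u+a)\ge e^{-|a|}(d-\Lambda_0)\quad(a\in\mathbb R).$$

Suppose that $|F(e^{a-u})-n|\le3$ for the spectrum $t(\tau)$. Integrating the second bound shows that $(d-\Lambda_0)(1-e^{-|a|})\le3+\Lambda_0$. Therefore

$$e^{-|a|}\ge\frac{d-3-2\Lambda_0}{d-\Lambda_0}\ge1-\frac{3+2\Lambda_0}d=:\vartheta .$$

Apply this to both points in Theorem 1(c). It gives $|\partial_{t_j}D|\le\vartheta^{-2}\psi_\star(t_j(\tau)-u)$ along the whole path. Integrating in $\tau$ and summing over $j$ proves (4).

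Finally, let $d\ge100$. If $\Lambda_0\ge\sqrt d$, then $6\le6\Psi_0^\star/\sqrt d$, and the additive bound suffices. Otherwise $\vartheta\ge1-2.3/\sqrt d$. By convexity, $(1-2.3a)^{-2}\le1+7a$ for $0\le a\le0.1$, which gives the last claim. ∎

### A.9 Proof of Proposition 5

*(a)* Append $L$ eigenvalues equal to $n\eta/L$ to both spectra. This leaves $E_0$ unchanged. The Gram matrix becomes $K+n\eta W_L/L$, where $W_L$ is an independent standard Wishart matrix with $L$ degrees of freedom.

As $L\to\infty$, the sum in (9) converges almost surely to $\operatorname{tr}[(K+n\eta I)^{-2}X\Sigma X^\top]$, the conditional ridge variance. It is bounded by a constant times $L\operatorname{tr}W_L^{-1}$, which converges in $L^1$ by (13) and Scheffé's lemma. So the expectations converge. The values $u,d$ converge to those in the statement, and Theorem 2 passes to the limit.

*(b)* Rescale so that $c=0$, and keep the $L$ largest eigenvalues of each covariance. The new difference of counting functions lies between $0$ and $E_0$. The values $u,d$ converge because the traces are finite. The sum in (9) converges almost surely. It is dominated by $\lambda_1\operatorname{tr}(\sum_{i\le n+2}\lambda_i\zeta_i\zeta_i^\top)^{-1}$, which is integrable by (13). Shifting either kernel by $a$ changes it by a factor of at most $e^{2|a|}$, so all bounds pass to the limit. ∎

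### A.10 Proof of Theorem 3

*(a)* For $\Sigma=I_p$, equation (13) gives $\hat v=n/(p-1)$. Let $\Sigma'=MI_k\oplus I_{p-k}$ with $p>n+k$, and let $Z=(\zeta_1,\dots,\zeta_k)$. Let $K'$ be the Gram matrix for $\Sigma'$, and put $U=MK'^{-1}Z$. By (9), $V'\ge\mathbb E\|U\|_F^2$.

The Woodbury identity gives $Z^\top U\to I_k$ as $M\to\infty$. Projecting $U$ onto the column space of $Z$ shows that $\liminf\|U\|_F^2\ge\operatorname{tr}(Z^\top Z)^{-1}$. By Fatou's lemma, $\liminf V'\ge k/(n-k-1)$, read as $\infty$ when $k=n-1$. Thus $\liminf\hat v'\ge k/(n-1)$. Now let $p\to\infty$. The matching upper bound is Corollary 1.

*(b)* Let $I=[a,b]$ with $a\ge0$. Take $\Sigma=(e^a/n)\oplus L^{-1}I_L$ and $\Sigma'=(e^b/n)\oplus L^{-1}I_L$. As in A.9, when $L\to\infty$,

$$nV\to\mathbb E\frac{e^{2a}S}{(1+e^aS)^2},\qquad S=\frac{\|\zeta_1\|^2}n .$$

In this limit $e^{-u}\in(n-1,n)$ and $d\ge n-1$. Now let $n\to\infty$. Then $u+\log n\to0$, and bounded convergence gives $nV\to\mathsf s(a)^2$ and $nV'\to\mathsf s(b)^2$. Along a diagonal sequence,

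$$\Delta\to\mathsf s(b)^2-\mathsf s(a)^2=\int_I\psi_\star .$$

Duality preserves $\Delta$ and $d$ and reflects $I$, which covers negative intervals. Finally, $\overline W_1\le b-a$ and $\psi_\star(\log2)=8/27$. Shrinking $I$ to the point $\log2$ shows that $8/27$ is optimal.

*(c)* Here $E_0$ is the indicator of $(-\infty,\log\varepsilon)$, so $\Psi_0=O(\varepsilon)$. Let $j$ index the eigenvalue $\varepsilon$. As $\varepsilon\to0$, we have $\pi_i-\pi_j\to n/(n+3)$ for $i\ne j$, and $\delta s_j/\varepsilon\to x-y$. By Theorem 1(a) and Fatou's lemma,

$$\liminf_{\varepsilon\to0}\Big(-\frac{dJ'}{d\varepsilon}\Big)\ge\frac n4\int\frac{(x-y)^2}{(1+x)(1+y)}\,d\omega ,$$

where $\omega$ belongs to $I_{n+3}$. For fixed $y$ and $x\to\infty$, the density of $\omega$ is of order $x^{-2}$, so the integral diverges. Since $J'\to J<\infty$, it follows that $\Delta/\varepsilon\to\infty$. ∎
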